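# A Short Proof of Jia's Low Rank Approximation Theorem for LSQR: Simple and Multiple Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** At step $k$, LSQR replaces the matrix of a linear discrete ill-posed problem $\min\|Ax-b\|$ by a matrix of rank $k$. Jia bounded the error of this approximation for geometrically and algebraically decaying singular values, each counted once, and based his analysis of the Ritz values and of regularization on that bound. We give a short proof from one scalar identity on the orthogonal complement of the Krylov subspace. As in Jia's work, arithmetic is exact and $b$ has a component in every left singular subspace. Our bound is no larger than his and needs no discrete Picard condition.

Jia's criteria for a near best approximation and for Ritz values in natural order follow. So do his two numerical thresholds for geometric decay, under explicit inequalities implied by his model for the coefficients of $b$. Finally, for both decay models, we bound the ratio of the LSQR error to the truncated SVD error at any step where the approximation is near best and $\sigma_k\ge2\sigma_{k+1}$. This bound depends on a ratio of noise coefficients and cannot be replaced by one.

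## 1. Introduction and Preliminaries

We study the least squares problem

$$\min_{x\in\mathbb R^n}\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\qquad b=Ax_{true}+e,\tag{1.1}$$

in the 2-norm, where $e$ is noise and $A$ is very ill conditioned. Let $\sigma_1>\cdots>\sigma_s>0$ be the distinct nonzero singular values of $A$, with arbitrary multiplicities. Let $b_i$ be the norm of the projection of $b$ onto the left singular subspace of $\sigma_i$. As in [8], we assume exact arithmetic and $b_i>0$ for all $i$. The latter holds almost surely for Gaussian white noise.

The two standard decay models are

$$\sigma_i=\zeta\rho^{-i}\quad(\rho>1),\qquad\qquad \sigma_i=\zeta i^{-\alpha}\quad(\alpha>\tfrac12).\tag{1.2}$$

The first describes severely ill-posed problems. The second describes moderately ($\alpha>1$) and mildly ($\alpha\le1$) ill-posed ones.

Problem (1.1) can be regularized by the truncated singular value decomposition (TSVD), or by stopping LSQR [11] early; see [3]. We write $k_0$ for the truncation index with the smallest TSVD error. LSQR is said to have the *full regularization* when its best iterate is as accurate as this TSVD solution [4].

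Huang and Jia [4] approached this property through the rank $k$ approximation generated by Golub–Kahan bidiagonalization. Jia sharpened their estimates for simple singular values [6, 7] and then allowed multiple ones [8]. The main theorem, [8, Theorem 5.1], bounds the approximation error by $\sqrt{1+\eta_k^2}\,\sigma_{k+1}$ and estimates $\eta_k$ for $k\le k_0$ under the discrete Picard condition. Theorems 5.2 and 5.3 of [8] deduce criteria for a near best approximation and for the natural order of the Ritz values. Remark 5.2 there infers the full regularization.

The only earlier proof we know is that of [6, 7, 8]. It factors a Vandermonde matrix to write the Krylov subspace as the graph of a matrix $\Delta_k$. It then estimates $\Delta_k$ and a weighted version of it, and expands the orthogonal projector in terms of $(I+\Delta_k^T\Delta_k)^{-1}$. The Picard condition enters through the idealization

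$$b_j=\sigma_j^{1+\beta}\quad(j\le k),\qquad \max_{i>k}b_i=\sigma_{k+1}^{1+\beta},\qquad\beta>0,\tag{1.3}$$

for $k\le k_0$; see [7, (3.8)–(3.9)].

We work instead with a single vector orthogonal to the Krylov subspace. Its first $k$ coordinates are explicit combinations of the others (Lemma 3.1), and the error bound follows in one line. A telescoping sum (Lemma 3.2) takes the place of the Picard condition. The resulting Theorem 4.1 contains [8, Theorem 5.1], and its proof uses no matrix inverse, canonical angle or projector expansion.

Several ingredients are known.

- The reduction to distinct singular values is that of [8].
- Lagrange polynomials, bounded by their values at zero, are used for this problem in [4, 6]. For Krylov subspaces more generally, see Saad [13] and Meyer, Musco and Musco [9].
- The weights $\sigma_j^2-\sigma_{k+1}^2$ occur in a bound of Diouane, Gürol, Scotto Di Perrotolo and Vasseur [1, Theorem 3.8], which refines Halko, Martinsson and Tropp [2, Theorem 9.1]. Inequality (4.1) could also be derived from it, but we prove it directly.
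- Section 5 uses a test polynomial of Nemirovskii [10], which also underlies the statistical analysis of Hucker and Reiß [5].

We have not seen Lemma 3.2 elsewhere.

Two statements of [8] need a precise reading. First, the numerical thresholds for $\rho$ rest on a hypothesis about the noisy coefficients $b_i$. We prove them under inequalities weaker than (1.3). Second, "as accurate as" cannot be an inequality with constant one (Remark 5.2). We prove the comparison with an explicit factor, under the assumptions of Theorem 5.2.

Section 2 fixes the notation for LSQR, and Section 3 contains the two lemmas. Section 4 proves the main theorem and its two consequences. Section 5 compares LSQR with the TSVD, and Section 6 concludes. Throughout, $\lambda_i=\sigma_i^2$, the step $k$ satisfies $1\le k\le s-1$, and sums over $i>k$ end at $s$.

## 2. The LSQR algorithm in the multiple singular value case

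Write the projection of $b$ onto the left singular subspace of $\sigma_i$ as $b_iu_i$ with $\|u_i\|=1$. Put

$$v_i=A^Tu_i/\sigma_i,\qquad A'=\sum_{i=1}^s\sigma_iu_iv_i^T.$$

The $v_i$ are orthonormal, and $A'=A$ when the nonzero singular values are simple. Since $A^Tb=\sum_i\sigma_ib_iv_i$, the $k$th Krylov subspace of $A^TA$ and $A^Tb$ is

$$\mathcal K_k=\Big\{\sum_{i=1}^s\sigma_ib_i\,p(\lambda_i)\,v_i:\ \deg p<k\Big\}.\tag{2.1}$$

It has dimension $k$, and $A$ agrees with $A'$ on it.

Golub–Kahan bidiagonalization started from $b$ gives $AQ_k=P_{k+1}B_k$. Here $Q_k$ and $P_{k+1}$ have orthonormal columns, those of $Q_k$ span $\mathcal K_k$, and $B_k$ is lower bidiagonal. Hence $P_{k+1}B_kQ_k^T=A'Q_kQ_k^T$, and the error studied in [8] is

$$\gamma_k':=\|A'-P_{k+1}B_kQ_k^T\|=\max\{\|A'x\|:\ x\perp\mathcal K_k,\ \|x\|=1\}.\tag{2.2}$$

The approximation is called *near best* if $\gamma_k'<(\sigma_k+\sigma_{k+1})/2$.

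The *Ritz values* $\theta_1>\cdots>\theta_k$ are the singular values of $B_k$, or equivalently of $A'Q_k$. The matrix $B_k^TB_k$ is a leading block of the unreduced tridiagonal matrix $Q_s^TA^TAQ_s$, whose eigenvalues are $\lambda_1,\dots,\lambda_s$. The eigenvalues of consecutive leading blocks of such a matrix interlace strictly [12], so

$$\theta_j<\sigma_j,\qquad j=1,\dots,k.\tag{2.3}$$

The iterate $x_k^{lsqr}$ minimizes $\|Ax-b\|$ over $\mathcal K_k$. The TSVD solution is $x_k^{tsvd}=\sum_{j\le k}(b_j/\sigma_j)v_j$.

## 3. The orthogonal complement of $\mathcal K_k$ and estimates for the Lagrange polynomials

For $j\le k$, define

$$L_j(z)=\prod_{l\le k,\ l\ne j}\frac{\lambda_l-z}{\lambda_l-\lambda_j},\qquad \ell_j=|L_j(0)|,\qquad\Lambda_k=\max_{j\le k}\ell_j.$$

In [8], $\Lambda_k$ is written $|L_{k_1}^{(k)}(0)|$. We also put

$$r_k=\frac{\max_{i>k}b_i}{\min_{j\le k}b_j},\qquad S_k=\sum_{j\le k}\Big(1-\frac{\lambda_{k+1}}{\lambda_j}\Big)\ell_j^2,\qquad T_k=\sum_{i>k}\frac{\lambda_i}{\lambda_{k+1}}.$$

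**Lemma 3.1.** *Let $x\perp\mathcal K_k$ be a unit vector, and let $x_i=v_i^Tx$. Then for $j\le k$,*

$$\sigma_jb_jx_j=-\sum_{i>k}\sigma_ib_iL_j(\lambda_i)\,x_i,\tag{3.1}$$

$$\lambda_jx_j^2\le r_k^2\,\ell_j^2\,T_k\,\lambda_{k+1}.\tag{3.2}$$

*Proof.* Taking $p=L_j$ in (2.1) gives (3.1). For $i>k$ we have $|L_j(\lambda_i)|\le\ell_j$, because $0<\lambda_l-\lambda_i<\lambda_l$ for $l\le k$. The Cauchy–Schwarz inequality now gives (3.2). ∎

Call the singular values *log-convex* if $\sigma_{i+1}/\sigma_i$ is nondecreasing in $i$. Both models (1.2) have this property.

**Lemma 3.2.** *For log-convex singular values,*

$$\ell_j\le\frac{\lambda_k}{\lambda_j-\lambda_k}\,\ell_{j+1}\qquad(j<k),\tag{3.3}$$

$$S_k\le\Lambda_k^2\sum_{j\le k}\frac{\lambda_k}{\lambda_j}.\tag{3.4}$$

*Proof.* Write $\ell_j=\prod_{l\le k,\,l\ne j}|1-\lambda_j/\lambda_l|^{-1}$. By log-convexity, $\lambda_{j+1}/\lambda_{l+1}$ lies between $\lambda_j/\lambda_l$ and $1$. So for $l<k$, $l\ne j$, the factor of $\ell_j$ with index $l$ is at most the factor of $\ell_{j+1}$ with index $l+1$. The remaining factor of $\ell_j$ is $\lambda_k/(\lambda_j-\lambda_k)$. The remaining factor of $\ell_{j+1}$, with index $1$, exceeds one. This proves (3.3).

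Put $y_j=\lambda_k/\lambda_j$ and $y_0=0$. Log-convexity gives $\lambda_{k+1}/\lambda_j\ge y_{j-1}$ for $j\le k$. Also $(1-y_j)\ell_j\le y_j\Lambda_k$ for $j<k$ by (3.3), and $y_k=1$. Therefore

$$S_k\le\sum_{j\le k}(1-y_j)\ell_j^2+\sum_{j\le k}(y_j-y_{j-1})\ell_j^2\le\Lambda_k^2\sum_{j<k}y_j+\Lambda_k^2,$$

which is (3.4). ∎

## 4. The rank $k$ approximation to $A'$ and the Ritz values

For $0<q<1$, let $C(q)=\prod_{d\ge1}(1-q^d)^{-1}$. The inequality $\prod(1-a_d)\ge1-\sum a_d$ for $a_d\in[0,1]$ gives

$$C(q)\le\frac{1-q}{1-2q}\qquad(q<\tfrac12).$$

**Theorem 4.1.** *For every $k=1,\dots,s-1$,*

$$\sigma_{k+1}\le\gamma_k'\le\sqrt{1+\eta_k^2}\;\sigma_{k+1},\qquad \eta_k=r_k\sqrt{S_kT_k}.\tag{4.1}$$

*(a) If $\lambda_{i+1}\le q\lambda_i$ for all $i$, with $q<1$, then*

$$\eta_k\le r_k\,\frac{C(q)^2}{1-q}.\tag{4.2}$$

*In particular, $\eta_k\le r_k\big(1+\mathcal O(\rho^{-2})\big)$ for severely ill-posed problems, where $\sigma_{i+1}/\sigma_i=\mathcal O(\rho^{-1})$ uniformly in $i$.*

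*(b) If $\sigma_i=\zeta i^{-\alpha}$ with $\alpha>\frac12$, then*

$$\eta_1\le r_1\frac{\sigma_1}{\sigma_2}\sqrt{\frac1{2\alpha-1}},\qquad \eta_k\le r_k\frac{\sigma_k}{\sigma_{k+1}}\sqrt{\frac{k^2}{4\alpha^2-1}+\frac k{2\alpha-1}}\;\Lambda_k.\tag{4.3}$$

*Proof.* The lower bound holds because no matrix of rank $k$ is closer to $A'$ than $\sigma_{k+1}$. For a unit vector $x\perp\mathcal K_k$ we have $\sum_ix_i^2\le1$. Dropping the nonpositive terms with $i>k$ and using (3.2), we get

$$\|A'x\|^2-\lambda_{k+1}\le\sum_{i=1}^s(\lambda_i-\lambda_{k+1})x_i^2\le\sum_{j\le k}\Big(1-\frac{\lambda_{k+1}}{\lambda_j}\Big)\lambda_jx_j^2\le r_k^2S_kT_k\lambda_{k+1}.$$

By (2.2), this proves (4.1).

(a) We have $T_k\le1/(1-q)$ and

$$\ell_j=\prod_{l<j}\frac1{1-\lambda_j/\lambda_l}\prod_{j<l\le k}\frac{\lambda_l/\lambda_j}{1-\lambda_l/\lambda_j}\le C(q)^2q^{k-j}.$$

Hence $S_k\le C(q)^4/(1-q)$, which gives (4.2).

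(b) By (3.4) and comparison with integrals,

$$\frac{S_k}{\Lambda_k^2}\le\sum_{j\le k}\Big(\frac jk\Big)^{2\alpha}\le1+\frac k{2\alpha+1},\qquad \frac{\lambda_{k+1}}{\lambda_k}\,T_k=\sum_{i>k}\Big(\frac ki\Big)^{2\alpha}\le\frac k{2\alpha-1}.$$

Multiplying these gives the second bound in (4.3). For the first, use $S_1\le1$. ∎

**Remark 4.1.** This completes the proof of the main theorem. The bounds in [8, Theorem 5.1] are those of (a) and (b) multiplied by a factor $\xi_k\ge1$. They are stated for $k\le k_0$ under the Picard condition. The assumption $\sigma_i=\mathcal O(\rho^{-i})$ is used there in the two-sided sense, which gives the ratio bound in (a).

For later use, suppose that the singular values are log-convex and $q=\lambda_{k+1}/\lambda_k<\frac12$. Then $\lambda_k/\lambda_j\le q^{k-j}$, and (3.3) shows that $\Lambda_k=\ell_k\le C(q)$. By (3.4),

$$S_k\le\frac{1-q}{(1-2q)^2}.\tag{4.4}$$

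We turn to Theorems 5.2 and 5.3 of [8]. Model (1.3) implies

$$b_i/b_j\le\sigma_{k+1}/\sigma_j\qquad(j\le k<i),\tag{4.5}$$

and (4.5) implies $r_k\le1$. We need nothing more from that model.

**Theorem 4.2.** *The approximation $P_{k+1}B_kQ_k^T$ is near best in each of the following cases.*

*(a) $2\sqrt{1+\eta_k^2}-1<\sigma_k/\sigma_{k+1}$. For $\sigma_i=\zeta i^{-\alpha}$, the right-hand side is $\big(\frac{k+1}k\big)^\alpha$.*

*(b) $\sigma_i=\zeta\rho^{-i}$ with $\rho>\frac{1+\sqrt5}2$, and (4.5) holds.*

*Proof.* Case (a) is immediate from (4.1). For (b), we repeat the proof of (4.1) with the target value in place of $\lambda_{k+1}$.

Scale $A$ so that $\sigma_{k+1}=1$. Put $q=\rho^{-2}<0.382$ and $t=(1+\rho)^2/4>1.713$, and note that $t<\lambda_k$. Let $x\perp\mathcal K_k$ be a unit vector with $A'x\ne0$. By (3.1), some $x_i$ with $i>k$ is nonzero, so

$$W=\sum_{i>k}(t-\lambda_i)x_i^2>0.$$

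For $0\le z<\lambda_k$, the ratio $|L_j(z)|/\ell_j=\prod_{l\le k,\,l\ne j}(1-z/\lambda_l)$ is largest at $j=k$. Hence (3.1) and (4.5) give

$$|x_j|\le\frac{\ell_j}{\lambda_j\ell_k}\sum_{i>k}\sigma_iL_k(\lambda_i)|x_i|.$$

By the Cauchy–Schwarz inequality,

$$\|A'x\|^2-t\le\sum_{j\le k}(\lambda_j-t)x_j^2-W\le(FG-1)W,$$

where

$$F=\sum_{j\le k}\frac{\lambda_j-t}{\lambda_j^2}\,\frac{\ell_j^2}{\ell_k^2},\qquad G=\sum_{i>k}\frac{\lambda_iL_k(\lambda_i)^2}{t-\lambda_i}.$$

It remains to check that $FG<1$.

The hypothesis on $\rho$ means $q<(1-q)^2$. So (3.3) gives $\ell_{k-1}^2\le q\ell_k^2$, and $\ell_j^2\le q^5(1-q^2)^{-2}\ell_k^2$ for $j\le k-2$. Separating $j=k$, $j=k-1$ and $j\le k-2$, we obtain

$$F\le\frac{(\rho-1)(3\rho+1)}{4\rho^4}+q^3(1-1.713q^2)+\frac{q^8}{(1-q)(1-q^2)^2}.$$

The first term decreases in $\rho$ on the given range, and the other two increase in $q$ on $[0,0.382]$. The endpoint values give $F<0.132+0.0419+0.0011=0.175$.

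For $G$, a telescoping product gives

$$L_k(\lambda_{k+1})=\prod_{d=1}^{k-1}\frac{1-q^{d+1}}{1-q^d}\le\frac1{1-q}.$$

For $i\ge k+2$ we use $L_k(\lambda_i)\le C(q)$. Bounding the factors of $C(q)$ with $d\ge3$ as before gives $C(q)\le[(1-q^2)(1-q-q^3)]^{-1}<2.083$. Therefore

$$G\le\frac1{(1-q)^2(t-1)}+\frac{2.083^2\,q}{(1-q)(t-q)}<3.68+2.02=5.7.$$

Thus $FG<0.9975$, and $(\gamma_k')^2<t$. ∎

**Remark 4.2.** In (b), the weaker assumption $r_k\le1$ would not suffice. Take $(\lambda_1,\lambda_2,\lambda_3)=(64,24,9)$, so that $\rho=\sqrt{8/3}>\frac{1+\sqrt5}2$, and let $b_1=b_2=b_3$. The vector with coordinates $(3/\sigma_1,-11/\sigma_2,8/\sigma_3)$ is orthogonal to $\mathcal K_2$. It gives $(\gamma_2')^2>15.78$, whereas $(\sigma_2+\sigma_3)^2/4<15.6$.

**Theorem 4.3.** *For $j=1,\dots,k$,*

$$0<\sigma_j-\theta_j\le\sqrt{\sigma_j^2-\theta_j^2}\le\gamma_k'\le\sqrt{1+\eta_k^2}\;\sigma_{k+1}.\tag{4.6}$$

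*If the singular values are log-convex and*

$$2+\eta_k^2<\sigma_k^2/\sigma_{k+1}^2,\tag{4.7}$$

*then the Ritz values are in natural order:*

$$\sigma_{j+1}<\theta_j<\sigma_j,\qquad j=1,\dots,k.$$

*Condition (4.7) holds in each of the following cases.*

*(a) $\sigma_i=\zeta i^{-\alpha}$ and $1+\sqrt{1+\eta_k^2}<\big(\frac{k+1}k\big)^\alpha$.*

*(b) $\sigma_i=\zeta\rho^{-i}$ with $\rho\ge1+\frac{\sqrt6}2$, and $r_k\le1$.*

*Proof.* With $E=A'(I-Q_kQ_k^T)$ we have

$$A'A'^T=(A'Q_k)(A'Q_k)^T+EE^T.$$

By Weyl's inequality, adding $EE^T$ raises each eigenvalue by at most $\|E\|^2$. Hence $\lambda_j\le\theta_j^2+(\gamma_k')^2$. With (2.3) and (4.1), this gives (4.6).

For log-convex singular values, the gaps $\lambda_j-\lambda_{j+1}=\lambda_j(1-\lambda_{j+1}/\lambda_j)$ decrease with $j$. So (4.7) gives $(\gamma_k')^2<\lambda_k-\lambda_{k+1}\le\lambda_j-\lambda_{j+1}$, and therefore $\theta_j^2>\lambda_{j+1}$.

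In case (a), squaring the hypothesis gives (4.7). In case (b), $\rho^2>4.9$. With $q=\rho^{-2}$, the bounds (4.4) and $T_k\le1/(1-q)$ give $\eta_k\le1/(1-2q)<1.69$. Hence $2+\eta_k^2<4.9$. ∎

**Remark 4.3.** The criteria involving $\eta_k$ use only the inequality in (4.1). They therefore hold for any number $\eta_k$ that satisfies it, including the one in [8].

## 5. The regularization of LSQR

In [8], the full regularization is inferred from the conclusions of Theorems 4.2 and 4.3 by a qualitative comparison with the TSVD. We now make that comparison an inequality. We use the classical filter formula [14, Property 2.8]:

$$x_k^{lsqr}=\sum_{i=1}^s\big(1-R(\lambda_i)\big)\frac{b_i}{\sigma_i}v_i,\qquad R(z)=\prod_{j\le k}\Big(1-\frac z{\theta_j^2}\Big).\tag{5.1}$$

**Lemma 5.1.** *Put $D=\sum_{j\le k}\theta_j^{-2}$ and $\tau^2=\sum_{i>k}\lambda_ib_i^2$. If $\theta_k>\sigma_{k+1}$, then*

$$\|x_k^{lsqr}-x_k^{tsvd}\|\le\tfrac{\sqrt5}2\,D\tau.$$

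*Proof.* For $i>k$ we have $0\le1-R(\lambda_i)\le D\lambda_i$. These coordinates contribute at most $D^2\tau^2$ to the squared distance.

Let $\mu=\theta_k^2$, which lies in $(\lambda_{k+1},\lambda_k)$. The vector $A^T(b-Ax_k^{lsqr})=\sum_i\sigma_ib_iR(\lambda_i)v_i$ is orthogonal to $\mathcal K_k$. Following Nemirovskii, take $p(z)=R(z)/(z-\mu)$ in (2.1). This gives

$$\sum_{j\le k}\frac{\lambda_jb_j^2R(\lambda_j)^2}{\lambda_j-\mu}=\sum_{i>k}\frac{\lambda_ib_i^2R(\lambda_i)^2}{\mu-\lambda_i}\le\frac{\tau^2}\mu,$$

because $R(\lambda_i)^2\le1-\lambda_i/\mu$ for $i>k$. Since $(\lambda_j-\mu)/\lambda_j^2\le1/(4\mu)$, the first $k$ coordinates contribute

$$\sum_{j\le k}\frac{b_j^2R(\lambda_j)^2}{\lambda_j}\le\frac{\tau^2}{4\mu^2}\le\frac{D^2\tau^2}4.\qquad∎$$

Let $\varepsilon_i=u_i^Te$. When $\varepsilon_k\ne0$, define

$$\nu_k^2=\frac{\sum_{i>k}\lambda_i\varepsilon_i^2}{\varepsilon_k^2\sum_{i>k}\lambda_i}.$$

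Thus $\nu_k=1$ if all noise coefficients have the same modulus, which is the idealization of white noise in [8].

**Theorem 5.2.** *Assume one of the models (1.2). Suppose that $P_{k+1}B_kQ_k^T$ is near best, $\sigma_k\ge2\sigma_{k+1}$ and $\varepsilon_k\ne0$. Then*

$$\|x_k^{lsqr}-x_{true}\|\le\Big(1+6\sqrt{1+\nu_k^2}\;\frac{\sigma_{k+1}}{\sigma_k}\Big)\|x_k^{tsvd}-x_{true}\|.\tag{5.2}$$

*If these assumptions hold at $k=k_0$, the smallest LSQR error is therefore at most this factor times the smallest TSVD error.*

*Proof.* The assumptions give $\gamma_k'<\frac34\sigma_k$. By (4.6), $\theta_j^2>\frac7{16}\lambda_j\ge\frac7{16}4^{k-j}\lambda_k$. Hence $\theta_k>\sigma_{k+1}$ and $D\le64/(21\lambda_k)$.

Next we show $T_k\le3$. In the geometric model, $T_k\le\frac43$. In the algebraic model, $(1+\frac1k)^{2\alpha}\ge4\ge(1+\frac1k)^{k+1}$, so $2\alpha-1\ge k$. Comparison with an integral then gives $T_k\le1+\frac{k+1}{2\alpha-1}\le3$.

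Put $a_1=|\varepsilon_k|/\sigma_k$ and $a_2=\big(\sum_{i>k}(v_i^Tx_{true})^2\big)^{1/2}$. Since $b_i=\sigma_iv_i^Tx_{true}+\varepsilon_i$, Bessel's inequality gives $a_1^2+a_2^2\le\|x_k^{tsvd}-x_{true}\|^2$. The same identity and the triangle inequality give

$$\tau\le\nu_k\sqrt{T_k}\,\sigma_k\sigma_{k+1}a_1+\lambda_{k+1}a_2\le\sqrt{3(1+\nu_k^2)}\;\sigma_k\sigma_{k+1}\,\|x_k^{tsvd}-x_{true}\|.$$

Now apply Lemma 5.1, and note that $\frac{\sqrt5}2\cdot\frac{64}{21}\cdot\sqrt3<6$. ∎

**Remark 5.1.** Each of the two conditions in [8, Theorem 5.3] already forces $\sigma_k>2\sigma_{k+1}$. In either model, near best approximation is automatic if $r_k\le1$ and $\sigma_k\ge4\sigma_{k+1}$. Indeed, (4.4) and $T_k\le3$ then give $\eta_k^2\le180/49$, so Theorem 4.2(a) applies. The ratio condition holds when $\rho\ge4$ or $\alpha\ge2k$.

**Remark 5.2.** The factor in (5.2) cannot be replaced by one, even for the best LSQR iterate. For $0<\sigma\le\frac14$, take

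$$A=\operatorname{diag}(1,\sigma),\qquad x_{true}=(1,\sigma)^T,\qquad e=2\sigma^2(1,-1)^T.$$

The exact data have coefficients $\sigma_i^{1+\beta}$ with $\beta=1$. Condition (4.5) and the assumptions of Theorem 5.2 hold at $k=k_0=1$.

The error of $x_1^{tsvd}$ is $(2\sigma^2,-\sigma)^T$. The error of $x_2^{lsqr}=x_2^{tsvd}$ is $(2\sigma^2,-2\sigma)^T$, which is larger. Finally, $x_1^{lsqr}=c\,(1+2\sigma^2,-\sigma^3)^T$ with $c=\|A^Tb\|^2/\|AA^Tb\|^2>1$, so it is worse than $x_1^{tsvd}$ in both coordinates.

## 6. Conclusions

Jia's bound for the rank $k$ approximation in LSQR follows from identity (3.1), the Cauchy–Schwarz inequality and a telescoping sum. When all $b_i$ are positive, it holds at every step $k<s$, for any multiplicities and without the discrete Picard condition. His criteria for near best approximation and natural order follow, with the thresholds $\frac{1+\sqrt5}2$ under (4.5) and $1+\frac{\sqrt6}2$ under $r_k\le1$. When the assumptions of Theorem 5.2 hold at $k_0$, LSQR attains the best TSVD accuracy up to the factor in (5.2).
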